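\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
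\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Op}{O_\prec}

\begin{document}

\title[Localization of ADAM]{Beyond the ballistic limit: localization of ADAM and a stretched-exponential separation from SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
ADAM acts one coordinate at a time, yet its ballistic limits on isotropic data do not see the coordinate system. We prove that on a longer time scale the coordinates take over. For a neuron trained on Gaussian data, the mean ADAM step contains a cubic term. When this term is attractive, each coordinate axis competes with the teacher like a planted direction of information exponent four. We show that if the teacher has generative exponent at least five, then ADAM does not find it within $\exp(d^c)$ steps, at any constant step size up to the critical scale. At small step sizes the weights instead collapse onto a few coordinates. We determine the time of this \emph{localization}, which has a sharp transition at a step size of order $d^{-2}\log d$. When the cubic term is repulsive and the step size is small, ADAM freezes at a vertex of the hypercube. As an application, we give a Gaussian single-index model on which online SGD reaches alignment $0.99$ from $d^5\log^3d$ samples, while ADAM on the same loss, with its default momentum parameters and any step size $O(1/d)$, has vanishing alignment for stretched-exponentially many steps.
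\end{abstract}
\maketitle

\section{Introduction}

ADAM \cite{KB} is the standard optimizer for neural networks, and a basic task for theory is to say when it should be preferred to stochastic gradient descent (SGD). The usual high-dimensional test of feature learning is the Gaussian single-index model. There, online SGD on the sphere finds a direction of information exponent $k\ge3$ in $d^{k-1}$ steps, up to logarithms \cite{BGJ21}. Harder features take longer, but the cost is always polynomial. We prove that ADAM behaves differently. It creates spurious features of its own, and these can keep it from a true feature for a stretched-exponential time.

High-dimensional scaling limits of SGD go back to Saad and Solla \cite{SS} and were developed in general in \cite{BGJ24}; see \cite{XMAP} for signSGD. Jagannath and Sarangian \cite{JS} recently obtained such limits for ADAM and MUON by averaging out the momentum, and found regimes in which ADAM starts behind SGD and ends ahead of it. Their limits hold on bounded intervals of the time $t=\ell\delta$, where $\ell$ counts steps and $\delta$ is the step size. For ADAM they require the iterate to be coordinate-delocalized, which they prove up to times of order $\log d$. Learning a feature of exponent $k\ge3$ from a random start takes a time polynomial in $d$. This leaves two questions. Does delocalization last that long? If it does not, can ADAM still learn?

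There are reasons to expect trouble. The numerator and denominator of ADAM are correlated, so its mean step is biased \cite{DJ,RKK}. Near a manifold of minimizers in fixed dimension it has a slow, coordinate-dependent drift \cite{LWL}. On data with built-in sparse structure it can generalize worse than gradient descent \cite{WRSSR,ZCLG}. Experiments associate it with the outlier coordinates of trained transformers \cite{ELO,HNPSH}. For SGD, preferred coordinates are known to arise from non-Gaussian inputs \cite{GJ,IG}. In our setting the inputs are isotropic Gaussian and every sample is fresh, so any preferred coordinate comes from the optimizer. The standard lower bounds for these models, for SGD \cite{BS,BGJ21} and for statistical queries \cite{DPLB}, are polynomial. We know of no earlier superpolynomial lower bound for ADAM on such a model that SGD can learn.

The mechanism is easy to describe formally. Suppose that the norm of the weights has settled at a positive equilibrium. Write $e$ for their direction and $a=\ip e{\theta_*}$ for the alignment with the teacher. To leading order, ADAM then follows
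\begin{equation}\label{eq:formal}
\dot e=(I-ee^\top)\bigl(\mu\,a^{k-1}\theta_*+c_*\,e^{\odot3}\bigr)+\text{noise}.
\end{equation}
For SGD, $c_*=0$. For ADAM the second term has norm $O(1/d)$ at a random point, so it does not appear in a ballistic limit. It is, however, the force that $d$ further teachers of exponent four would exert if they were placed on the coordinate axes. As in problems with several planted spikes \cite{BGP}, the first competitor to escape suppresses the others. The teacher needs time $d^{(k-2)/2}$, and the best placed axis needs time $d/\log d$. For $k\ge5$ the axis wins. A larger step size holds the axes back, but it holds the teacher back even more.

We prove these conclusions for ADAM itself, with fixed momentum parameters. The proof has three parts. First, we refine the averaging of \cite{JS} until it resolves the cubic term in each coordinate, uniformly over stretched-exponential times. Second, we treat localization as a nucleation problem for $d$ weakly interacting particles, using Freidlin--Wentzell estimates \cite{FW}. Third, we show that the cubic term does not itself push the alignment up before nucleation. A bound on its size is too weak for this. We obtain the needed cancellation from a synchronous coupling, in the spirit of propagation of chaos \cite{Sz}, with a system that is exactly symmetric under sign changes.

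Section~\ref{sec:setup} gives the model and the main theorems. Section~\ref{sec:app} applies them to concrete losses and states the separation from SGD. Sections~\ref{sec:mean} and~\ref{sec:avg} contain the averaging estimates. Sections~\ref{sec:main} and~\ref{sec:flat} prove the main theorems, and Section~\ref{sec:ex} treats the examples.

\section{Setup and Main Results}\label{sec:setup}

\subsection{The model and the algorithm}

We observe i.i.d.\ pairs $(x_\ell,y_\ell)$ with $x\sim\cN(0,I_d)$. The law of $y$ given $x$ is a fixed function of $z_*=\ip{\theta_*}{x}$, where $\theta_*$ is a unit vector. The loss is $\Upsilon(\ip\theta x,y)$, with $\Upsilon$ locally Lipschitz in its first argument. Writing $\alpha=\partial_1\Upsilon$, the sample gradient is $g_\ell=\alpha(\ip{\theta_{\ell-1}}{x_\ell},y_\ell)\,x_\ell$. We denote the probabilists' Hermite polynomials by $\He_j$. Throughout, $\zeta>0$ is a sufficiently small absolute constant.

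\begin{assumption}\label{as:model}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\alpha(u,y)|\le C(1+|u|)^C$ for all $u$ and $y$.
\item $\EE[\He_j(z_*)\mid y]=0$ for $1\le j\le4$.
\item $\|\theta_*\|_\infty\le d^{-1/2+\zeta}$, and $\theta_0$ is uniform on the sphere of a fixed radius $R_0$.
\end{enumerate}
\end{assumption}

Item (ii) says that the generative exponent \cite{DPLB} is at least five. For binary labels this equals the information exponent of $\EE[y\mid z_*]$. A uniformly random teacher satisfies (iii) with high probability.

We use ADAM in the form studied in \cite{JS}, with batch size one and no bias correction. Fix $\epsilon_A>0$ and $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2<\beta_2$. With $g_\ell=0$ for $\ell\le0$, the update is
\[
\theta_\ell=\theta_{\ell-1}-\delta D_\ell,\qquad D_{\ell,i}=\Phi(g_{\ell,i},g_{\ell-1,i},\ldots),\qquad
\Phi(g_0,g_1,\ldots)=\frac{(1-\beta_1)\sum_j\beta_1^jg_j}{\sqrt{(1-\beta_2)\sum_j\beta_2^jg_j^2+\epsilon_A}}.
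\]
The step size $\delta=\delta_d$ is constant along the run. We write
\[
R=\|\theta\|,\qquad e=\theta/R,\qquad a=\ip e{\theta_*},\qquad w_i=e_i^2,\qquad \nu=\delta d,\qquad T_d=\exp(d^{\zeta/2}).
\]
We interpolate $\theta$ linearly in the time $t=\ell\delta$.

The results are stated in terms of two functions that do not depend on $d$. Let $z,\xi\sim\cN(0,1)$ and $y$ be \emph{independent}. For $\rho\in[-1,1]$, let $(g_j)_{j\in\mathbb Z}$ be i.i.d.\ copies of
\begin{equation}\label{eq:null}
g=\alpha(Rz,y)\bigl(\rho z+\sqrt{1-\rho^2}\,\xi\bigr).
\end{equation}
The \emph{growth rate} $\gamma$ is defined by
\[
\EE\,\Phi(g_0,g_1,\ldots)=-R\rho\,\gamma(R,\rho^2).
\]
It extends to a smooth function on $(0,\infty)\times[0,1]$, by Lemma~\ref{lem:mean} below. In the absence of signal, a coordinate carrying a fraction $w$ of $R^2$ grows at relative rate $\gamma(R,w)$. Taking $\rho=0$, we also set
\[
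\cD(R)=\sum\nolimits_{h\in\mathbb Z}\EE\bigl[\Phi(g_0,g_1,\ldots)\Phi(g_h,g_{h+1},\ldots)\bigr],\qquad \sigma^2(R)=\cD(R)/(2R^2).
\]

\begin{assumption}[Stable radius]\label{as:radius}
There is an interval $I=[R_-,R_+]\subset(0,\infty)$, containing $R_0$ and a point $R_*$ in its interior, on which $\gamma(R,0)(R_*-R)\ge c(R-R_*)^2$ for some $c>0$.
\end{assumption}

\begin{definition}\label{def:loc}
Let $c_*=\partial_w\gamma(R_*,0)$. The problem is \emph{flattening} if $c_*<0$. It is \emph{localizing} if $c_*>0$, $\gamma>0$ on $[R_-,R_*]\times(0,1]$, and $\gamma(R_+,\cdot)<0$ on $[0,1]$. In the localizing case, $\nu_0$ denotes any positive constant with $\max_w\gamma(R_+,w)+\nu_0\sigma^2(R_+)<0$.
\end{definition}

\subsection{Main results}

Assumptions~\ref{as:model} and~\ref{as:radius} are in force in the next three theorems. ``With high probability'' means with probability tending to one as $d\to\infty$.

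\begin{theorem}[Failure at every step size]\label{thm:fail}
Suppose that the problem is localizing. For every sequence of step sizes $0<\delta\le\nu_0/d$, with high probability,
\[
\max_{\ell\le T_d}\frac{|\ip{\theta_\ell}{\theta_*}|}{\|\theta_\ell\|}\le Cd^{-1/5}.
\]
\end{theorem}

The second theorem says what ADAM does instead. Call $\theta$ \emph{localized} on $\cC\subset[d]$ if $|\cC|\le d^{0.01}$ and $\sum_{i\notin\cC}w_i\le d^{-1/3}$. Let $t_{\rm loc}$ be the first time $t$ at which $\theta$ is localized on some set, and put
\[
\delta_c=\frac{4c_*}{\sigma^2(R_*)}\,\frac{\log d}{d^2}.
\]

\begin{theorem}[Localization]\label{thm:loc}
Suppose that the problem is localizing, that $\delta\ge d^{-O(1)}$, and that $\delta/\delta_c\to\varrho\in[0,\infty)$. The following hold with high probability.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $t_{\rm loc}=d^{\max(1,\varrho)+o(1)}$. Moreover, $\theta$ is localized on one fixed set $\cC$ from time $(1+o(1))t_{\rm loc}$ until time $T_d$.
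\item If $\varrho=0$, then $t_{\rm loc}=(1+o(1))\,d/(4c_*\log d)$.
\item If $\delta\le d^{-3}$, then $\cC$ can be taken to consist of the single index that maximizes $|\theta_{0,i}|$.
\end{enumerate}
\end{theorem}

The opposite sign of $c_*$ also produces a trap, at least for small steps.

\begin{theorem}[Freezing]\label{thm:flat}
Suppose that the problem is flattening and that $\delta\le d^{-3}$. With high probability, $|a|\le d^{-1/3}$ during the first $T_d$ steps. If also $\delta\ge d^{-O(1)}$, then $\|e-d^{-1/2}\sgn(\theta_0)\|\to0$ in probability, uniformly over $d\log^3d\le t\le T_d$.
\end{theorem}

Labels independent of $x$ satisfy Assumption~\ref{as:model}(ii). In that case the data, the loss and the initialization are all rotation invariant, and the direction of the SGD iterate is uniformly distributed at every step. Theorem~\ref{thm:loc} shows that ADAM can produce an outlier coordinate even then.

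\begin{remark}[Scope]
We treat one neuron and a constant step size. For flattening problems we do not cover $\delta>d^{-3}$. The two time scales in \eqref{eq:formal} cross at $k=4$, and we make no claim for exponents up to four. The cubic term is absent if the gradient is projected orthogonally to $\theta$ before it is passed to ADAM, since the term $\rho z$ then disappears from \eqref{eq:null} and $g$ becomes symmetric.
\end{remark}

\section{Applications: Comparing ADAM with SGD}\label{sec:app}

\subsection{A stretched-exponential separation}

The absolute loss for a neuron with activation $|u|$ is localizing for all the hyperparameters we allow, including $(\beta_1,\beta_2)=(0.9,0.999)$.

\begin{proposition}\label{prop:abs}
Let $\Upsilon(u,y)=\bigl||u|-y\bigr|$, where $y\ge0$ and $\PP(y>0)>1/2$. For every $R_0,\nu_0>0$, there is an interval $I$ for which Assumption~\ref{as:radius} holds and the problem is localizing with this $\nu_0$.
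\end{proposition}

\begin{corollary}\label{cor:sep}
Fix $R_0>0$ and use the loss of Proposition~\ref{prop:abs}. There is a single-index model with labels in $\{0,1\}$ and information exponent six such that, under Assumption~\ref{as:model}(iii), the following hold with high probability.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Online SGD with $\delta=d^{-3}\log^{-2}d$ reaches $|a|\ge0.99$ within $d^5\log^3d$ steps.
\item For any $\beta_1^2<\beta_2<1$, any $\epsilon_A>0$ and any $\delta=O(1/d)$, ADAM has $|a|=O(d^{-1/5})$ throughout its first $\exp(d^{\zeta/2})$ steps.
\end{enumerate}
\end{corollary}

The range $\delta=O(1/d)$ is the whole range of the ballistic theory of \cite{JS}. The student in this example is not assumed to match the link function.

\subsection{General losses}

When $\beta_2$ is close to one, a single number decides between the two traps. Let $\cR_0'(R)=\EE[\alpha(Rz,y)z]$, with $z$ and $y$ independent. This is the radial derivative of the population risk at zero alignment.

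\begin{proposition}\label{prop:generic}
Let Assumption~\ref{as:model}(i) hold. Suppose that $\cR_0'(R)(R-\bar R)\ge c(R-\bar R)^2$ on a compact interval $I\subset(0,\infty)$ with $R_0,\bar R$ in its interior. With $\alpha=\alpha(\bar Rz,y)$, put
\[
\cK=\EE[\alpha^3\He_3(z)]\,\bigl(\EE[\alpha^2]+\epsilon_A\bigr)-3\,\EE[\alpha^3z]\,\EE[\alpha^2\He_2(z)].
\]
For fixed $\beta_1,\epsilon_A$ and all $\beta_2$ close enough to one, Assumption~\ref{as:radius} holds. The problem is then localizing if $\cK>0$ and flattening if $\cK<0$.
\end{proposition}

Thus, for such a loss and any teacher satisfying Assumption~\ref{as:model}, small-step ADAM is trapped unless $\cK$ vanishes. Both signs occur. For $\Upsilon(u,y)=(u^2-3)^2/4$ we have $\bar R=1$ and $\alpha=\He_3(z)$, so $\cK=3348(6+\epsilon_A)-34992$. This changes sign as $\epsilon_A$ varies.

\section{The Mean Search Direction}\label{sec:mean}

In the variables $h_j=((1-\beta_2)\beta_2^j)^{1/2}g_j$ we have $\Phi=\ip vh(\|h\|^2+\epsilon_A)^{-1/2}$, where $v\in\ell^2$ because $\beta_1^2<\beta_2$. This function of $h$ is bounded, and so are all its derivatives. Hence $\Phi$ is odd and bounded, and with $\beta=\sqrt{\beta_2}$,
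\begin{equation}\label{eq:Phi}
|\partial_{j_1}\cdots\partial_{j_r}\Phi|\le C_r\beta^{j_1+\cdots+j_r}.
\end{equation}

Let $|a|\le1/2$ and $n=(\theta_*-ae)/\sqrt{1-a^2}$. Given $(z_*,y)$, the variable $z=\ip ex$ has law $\cN(az_*,1-a^2)$, and coordinate $i$ of the gradient is distributed as
\begin{equation}\label{eq:gi}
\alpha(Rz,y)\Bigl(e_iz+n_i\frac{z_*-az}{\sqrt{1-a^2}}+\sqrt{1-e_i^2-n_i^2}\;\xi\Bigr).
\end{equation}
Its law $\mu_p$ depends only on $p=(R,a,e_i,n_i)$. The law in \eqref{eq:null} is $\mu_{(R,0,\rho,0)}$. Let $F(p)$ be the mean of $\Phi$ on an i.i.d.\ sequence with law $\mu_p$. For $H:\RR\to\RR$, put $[H]_r=\max_{1\le j\le r}\|H^{(j)}\|_\infty$.

\begin{lemma}\label{lem:mean}
The following hold uniformly for $R$ in a compact subset of $(0,\infty)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The derivatives of order $r\ge1$ of $p\mapsto\mu_p(H)$ are bounded by $C_r[H]_{2r}$. Moreover,
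\[
|\mu_p(H)-\mu_{(R,0,e_i,0)}(H)|\le C[H]_5\,(|a|+|n_i|)^5.
\]
\item $F$ and $\gamma$ are smooth, and $|F(p)+\gamma(R,w_i)\theta_i|\le C(|a|+|n_i|)^4(|n_i|+|ae_i|)$.
\item The $h$-th term of $\cD$ is $O(\beta^{|h|})$. The function $\cD$ is Lipschitz and positive.
\item The law of $(Rz,y)$ is within $C(|R-R_*|+|a|^5)$ of $\cN(0,R_*^2)\otimes\mathrm{Law}(y)$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $H(0)=0$. Use $u=Rz$ as the variable of integration in \eqref{eq:gi}. The parameters then enter through the Gaussian density of $u$, through the mean of the bracket, and through its variance. By the heat equation, a derivative in the variance costs two derivatives of $H$. No derivative falls on $\alpha$, and the first bound follows.

Let $G(z_*,y)$ be the conditional mean of $H$. A derivative in $z_*$ gives a factor $a$ from the density or a factor $n_i$ from the bracket. Hence
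\[
|\partial_{z_*}^5G|\le C[H]_5(|a|+|n_i|)^5(1+|z_*|)^C.
\]
Making $y$ independent of $z_*$ turns $\mu_p$ into $\mu_{(R,0,e_i,0)}$. By Assumption~\ref{as:model}(ii), it does not change the mean of the fourth-order Taylor polynomial of $G$ in $z_*$. This proves the second bound. The same argument for bounded functions of $(u,y)$ proves (d).

(b) Differentiate the product measure one factor at a time. By (a) and \eqref{eq:Phi}, the resulting series converge geometrically, so $F$ is smooth. It is odd in $(e_i,n_i)$. Thus $F(R,0,\rho,0)/\rho$ is smooth and even in $\rho$, and so is a smooth function of $\rho^2$. Replacing the factors one at a time also gives $|F(p)-F(R,0,e_i,0)|\le C(|a|+|n_i|)^5$. By Taylor's theorem, $\partial_{n_i}F=O((|a|+|n_i|)^4)$, and $F(R,a,e_i,0)-F(R,0,e_i,0)$ is $a^5$ times a smooth function that is odd in $e_i$. This gives the estimate.

(c) For $h>0$, set $g_j=0$ for $j\ge h$ in the first factor. This costs $O(\beta^h)$ and makes the two factors independent and centered. Each term has a bounded second derivative in $R$, uniformly in $h$, so by interpolation its first derivative is $O(\beta^{|h|/2})$. Finally, $g$ is symmetric when $\rho=0$, and it is not identically zero by Assumption~\ref{as:radius}. Hence the off-diagonal terms of $\EE[\Phi g_j]$ vanish, and $\sum_j\EE[\Phi g_j]>0$. Cauchy--Schwarz for the partial sums gives $\cD\,\EE g^2\ge(\sum_j\EE[\Phi g_j])^2$.
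\end{proof}

\section{Averaging on Long Time Scales}\label{sec:avg}

Since $\Phi$ is bounded, $T_d$ steps move $\theta$ by at most $C\sqrt d\,\delta T_d$. The alignment bounds in Theorems~\ref{thm:fail} and~\ref{thm:flat} are therefore trivial when $\delta<T_d^{-2}$. From now on we assume $T_d^{-2}\le\delta\le C/d$.

Let $L=\lceil d^\zeta\rceil$. An event is \emph{overwhelming} if it fails with probability at most $e^{-cL}$. We may intersect $T_d^{O(1)}$ such events. By Markov's inequality, their conditional failure probabilities are also at most $e^{-c'L}$, on an overwhelming event. Errors of this order are smaller than any power of $\delta$, and we omit them. We write $A\prec B$ or $A=\Op(B)$ if $|A|\le d^{C\zeta}B$ for large $d$, with $C$ absolute. Since $\zeta$ is small, these factors are absorbed by every strict inequality between numerical exponents below.

Let $\tau_0$ be the first time at which $R\notin I$, $|a|\ge d^{-1/8}$ or $t=T_d$. Set
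\[
w_{\max}=\max_iw_i,\qquad Q=\sum_iw_i^2,\qquad\bar\gamma=\sum_iw_i\gamma(R,w_i),\qquad\cE=a^4+d^{-2}+\nu d^{-1/2}.
\]
Note that $|\bar\gamma-\gamma(R,0)|\le CQ\le Cw_{\max}$. We say that a process $Y$ \emph{has drift} $B$ if
\[
Y_t-Y_s=\int_s^tB+\Op\bigl(\sqrt{\delta(t-s)}\bigr)\qquad\text{for all }s<t\le\tau_0.
\]

\begin{proposition}\label{prop:avg}
Fix a smooth function $\chi$. The following hold on an overwhelming event. The process $\log R$ has drift $\bar\gamma+\nu\sigma^2(R)+\Op(\cE)$. If $v$ is $\theta_*$ or a coordinate vector, then $\chi(R)\ip v\theta$ has drift
\begin{multline*}
\chi(R)\sum_iv_i\theta_i\gamma(R,w_i)+R\chi'(R)\ip v\theta\bigl(\bar\gamma+\nu\sigma^2(R)\bigr)\\
+\Op\Bigl(\cE\sum_i|v_i|\bigl(d^{-1/2}+|e_i|\bigr)\Bigr).
\end{multline*}
\end{proposition}

\begin{proof}
Let $(\cF_\ell)$ be the natural filtration. In $2L$ steps $\theta$ moves by $\Op(d^{-1/2})$, so Lemma~\ref{lem:mean} applies until $2L$ steps after $\tau_0$. We may assume $\|x_\ell\|\le d$ throughout. By \eqref{eq:Phi}, we may then truncate the memory of $\Phi$ to $L$ steps.

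\emph{Projections.} Let $v$ be an $\cF_{\ell-L}$-measurable unit vector. For deterministic numbers $\alpha_0,\ldots,\alpha_{L-1}$, the variables $\Phi(\alpha_0x_{\ell,i},\ldots,\alpha_{L-1}x_{\ell-L+1,i})$ are bounded, symmetric and independent in $i$. Apply Hoeffding's inequality on a net of mesh $d^{-3}$ in $[-d^C,d^C]^L$. The net has $e^{O(L\log d)}$ points, and it approximates the actual values of $\alpha$. Hence $\ip v{D_\ell}\prec1$. Now
\begin{equation}\label{eq:dR}
R_\ell^2-R_{\ell-1}^2=-2\delta\ip{\theta_{\ell-L}}{D_\ell}+\delta^2Z_\ell,\qquad Z_\ell=\|D_\ell\|^2+2\sum_{h=1}^{L-1}\ip{D_{\ell-h}}{D_\ell}\prec d.
\end{equation}
It follows that each of $R,a,e_i,n_i$ changes by $\Op(\delta)$ per step.

\emph{Conditional means.} Let $p_i$ be the value of $p$ for coordinate $i$ at step $\ell-L$. Replace $g_{\ell,i},g_{\ell-1,i},\ldots$, in this order, by independent samples from $\mu_{p_i}$. At each replacement the later variables are already independent of the process. By Lemma~\ref{lem:mean}(a), the error is therefore controlled by the displacement of $p$, which is $\Op(\delta)$. Using also Lemma~\ref{lem:mean}(b) and $|n_i|\le2(|\theta_{*,i}|+|ae_i|)$, we get
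\begin{equation}\label{eq:condmean}
\EE[D_{\ell,i}\mid\cF_{\ell-L}]=F(p_i)+\Op(\delta)=-\gamma(R,w_i)\theta_i+\Op\bigl(\cE(d^{-1/2}+|e_i|)\bigr).
\end{equation}
Apply the same replacement to $D_{\ell-h,i}D_{\ell,i}$, now with samples from $\mu_{(R,0,0,0)}$. The error is $\Op(|e_i|+|n_i|+|a|^5+\delta)$. Summing over $i$ and $h$ gives
\begin{equation}\label{eq:condvar}
\EE[Z_\ell\mid\cF_{\ell-2L}]=d\,\cD(R)+\Op(\sqrt d).
\end{equation}

\emph{Summation.} The increment of $\chi(R)\ip v\theta$ at step $\ell$ is
\begin{equation}\label{eq:incr}
-\delta\chi(R)\ip v{D_\ell}+\frac{\chi'(R)}{2R}\ip v\theta\,(R_\ell^2-R_{\ell-1}^2)+\Op(\delta^2),
\end{equation}
where the coefficients may be evaluated at step $\ell-2L$. Insert \eqref{eq:dR} and subtract the conditional means \eqref{eq:condmean} and \eqref{eq:condvar}. These means give the stated drift. The remainder splits, according to $\ell$ modulo $2L$, into sums of martingale differences of size $\Op(\delta)$. Azuma's inequality bounds it by $\Op(\sqrt{\delta(t-s)})$. The first $2L$ steps and the interpolation contribute errors of the same order. The proof for $\log R$ is identical.
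\end{proof}

Taking $\chi(R)=1/R$, we see that $e_i$ has drift
\begin{equation}\label{eq:ei}
\bigl(\gamma(R,w_i)-\bar\gamma-\nu\sigma^2(R)\bigr)e_i+\Op\bigl(\cE(d^{-1/2}+|e_i|)\bigr).
\end{equation}
We use drifts through the following deterministic fact.

\begin{lemma}\label{lem:barrier}
Let $Y$ have drift $B$, and let $y_+\ge y_-\ge d^{0.01}\sqrt{\delta/\mu}$. Suppose that, on a time interval, $\sgn(Y)B\le-\mu|Y|$ whenever $y_-\le|Y|\le2y_+$. If $|Y|\le y_+$ at the start, then $|Y|\le2y_+$ throughout, and $|Y|\le2y_-$ after a time $C\mu^{-1}\log(2y_+/y_-)$.
\end{lemma}

\begin{proof}
Let $y\ge y_-$. While $y\le|Y|\le2y_+$, the increase of $|Y|$ over a time $h$ is at most $-\mu yh+\Op(\sqrt{\delta h})\le-\mu yh/2+o(y)$. So $|Y|$ cannot rise from $y$ to $2y$, and it falls from $2y$ to $y$ within time $3/\mu$. Apply this at dyadic levels.
\end{proof}

In the localizing case with $\nu\le\nu_0$, the drift of $\log R$ points strictly inward near both ends of $I$. So $R$ does not leave $I$. In general, Assumption~\ref{as:radius} and Lemma~\ref{lem:barrier} give, for $\log^2d\le t\le\tau_0$,
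\begin{equation}\label{eq:radial}
|R_t-R_*|\prec\sup_{[t-\log^2d,\,t]}(w_{\max}+\nu+\cE)+d^{0.01}\sqrt\delta.
\end{equation}

\section{Proof of Localization and Failure}\label{sec:main}

In this section the problem is localizing and $\nu\le\nu_0$.

\subsection{Step 1: A restoring force on the alignment}

There is a smooth positive function $\Lambda$ on $I$ such that
\[
\Lambda(R)\gamma(R,w)-\gamma(R,0)\ge cw\qquad\text{for all }w\in[0,1].
\]
Indeed, $\Lambda=1$ works near $R_*$, because $(\gamma(R,w)-\gamma(R,0))/w$ is continuous and is positive at $R_*$. A small constant works to the right of $R_*$ and a large one to the left. A partition of unity combines these choices.

Choose $\chi>0$ with $R\chi'=-\Lambda\chi$, and put $\tilde a=\chi(R)\ip{\theta_*}\theta$ and $\tilde e_i=\chi(R)\theta_i$. These are comparable to $a$ and $e_i$. By Proposition~\ref{prop:avg} and $\sum_i|e_i|^3\le Q^{1/2}$, their drifts satisfy
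\begin{align}
\sgn(a)B_{\tilde a}&\le-c(Q+\nu)|\tilde a|+\Op\bigl(d^{-1/2}Q^{1/2}+\cE\bigr),\label{eq:atilde}\\
\sgn(e_i)B_{\tilde e_i}&\le(Cw_i-cQ)|\tilde e_i|+\Op\bigl(\cE(d^{-1/2}+|e_i|)\bigr).\label{eq:etilde}
\end{align}

\begin{lemma}\label{lem:trap}
If $Q+\nu\ge d^{-0.58}$ on a subinterval of $[0,\tau_0]$, and $|\tilde a|\le d^{-1/5}$ at its start, then $|\tilde a|\le2d^{-1/5}$ throughout.
\end{lemma}

\begin{proof}
When $d^{-1/5}\le|\tilde a|\le2d^{-1/5}$, the error in \eqref{eq:atilde} is $\Op((Q+\nu)d^{-0.21})$. Apply Lemma~\ref{lem:barrier} with $\mu=c\nu$ and $y_\pm=d^{-1/5}$.
\end{proof}

This proves Theorem~\ref{thm:fail} when $\nu\ge d^{-0.58}$. For the rest of the section we assume $\nu<d^{-0.58}$.

\subsection{Step 2: Reduction to a particle system}

Define
\[
\omega=\sigma^2(R_*)\nu+c_*\frac{\log d}d,\qquad S=\frac{\omega d}{c_*},\qquad\kappa=\frac{\sigma^2(R_*)\nu}\omega,\qquad\lambda=1-\kappa=\frac{\log d}S.
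\]
Then $d^{-1}\le\omega\le Cd^{-0.58}$, $\delta\le C\omega/d$, and $\kappa S/4=(\delta/\delta_c)\log d$. In Steps 2--4 we use the time $s=\omega t$ and the variables
\[
X_i=\sqrt{c_*/\omega}\;e_i,\qquad q=c_*Q/\omega=(\omega/c_*)\sum\nolimits_iX_i^4,\qquad\varepsilon=\omega^{0.355}.
\]
Fix a small constant $q_0>0$. Let $\tau$ be the first time $s$ at which
\[
w_{\max}=\omega^{0.72},\qquad\text{or}\quad|a|=\omega^{0.35},\qquad\text{or}\quad q=q_0,\qquad\text{or}\quad s=\omega T_d.
\]
We call the first event \emph{nucleation}. Steps 3 and 4 exclude the second and third. With high probability, initially $w_{\max}\le3\log d/d$, $|a|\prec d^{-1/2}$ and $q=o(1)$, and we assume this.

\begin{lemma}\label{lem:particles}
On an extension of the probability space there are processes $N_1,\ldots,N_d$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The joint law of $(X_i(0),N_i)_{i\le d}$ is unchanged when any one pair is negated.
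\item On an overwhelming event, for $s<s'\le\tau$ with $s'-s\le L$,
\[
X_i(s')-X_i(s)=\int_s^{s'}\bigl(X_i^3-\kappa X_i-qX_i+r_i\bigr)+N_i(s')-N_i(s)+O(\varepsilon S^{-1/2}),
\]
where $|r_i|\le\varepsilon(S^{-1/2}+|X_i|)$.
\item There are independent Brownian motions $W_i$ of variance $2\kappa/S$ per unit time, whose increments after each integer time are independent of the past. On an overwhelming event, the increments of $N_i$ and $W_i$ within each unit interval differ by at most $d^{-0.01}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a version of the comparison gradients of \cite{JS}. Let $\Pi$ project onto the span of $\theta_{\ell-1}$ and $\theta_*$. Put $\xi_\ell=(I-\Pi)x_\ell+\Pi x_\ell'$, where $x_\ell'$ is a fresh standard Gaussian vector. Given the past and $y_\ell$, couple $u_\ell=\ip{\theta_{\ell-1}}{x_\ell}$ maximally with $\hat u_\ell\sim\cN(0,R_*^2)$, using fresh randomness. The triples $(\xi_\ell,\hat u_\ell,y_\ell)$ are i.i.d., have independent components, and are independent of $\theta_0$. Let $\hat D_\ell$ be the ADAM direction for the gradients $\hat g_\ell=\alpha(\hat u_\ell,y_\ell)\xi_\ell$. Define, with linear interpolation,
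\[
N_i(s)=-\sqrt{c_*/\omega}\;\frac\delta{R_*}\sum\nolimits_{\ell\le s/(\omega\delta)}\hat D_{\ell,i}.
\]
Part (a) holds because $\Phi$ is odd.

(b) Up to $t=\log^2d$, equation \eqref{eq:ei} keeps $e_i\prec d^{-1/2}$. Over this period all terms of the claimed identity are $\Op(\omega^{1/2}S^{-1/2})$, so we may ignore it. Afterwards $|R-R_*|\prec\omega^{0.72}$ by \eqref{eq:radial}. Hence
\[
\gamma(R,w_i)-\bar\gamma-\nu\sigma^2(R)=c_*(w_i-Q)-\kappa\omega+\Op(\omega^{1.44}),\qquad\cE\le C\omega^{1.4}.
\]
This gives the drift and the bound on $r_i$.

It remains to identify the martingale terms in \eqref{eq:incr}. By Lemma~\ref{lem:mean}(d),
\[
\EE\bigl[\min(1,|g_{\ell,i}-\hat g_{\ell,i}|^2)\mid\cF_{\ell-1}\bigr]\le C\bigl(|R-R_*|+|a|^5+e_i^2+n_i^2\bigr)\prec\omega^{0.72}.
\]
So the bounded variable $D_{\ell,i}/R-\hat D_{\ell,i}/R_*$ has second moment $\Op(\omega^{0.72})$ given $\cF_{\ell-L}$. The conditional mean of $\hat D_{\ell,i}$ is negligible, by symmetry. Apply Freedman's inequality \cite{Fr} to each residue class, over at most $L/(\omega\delta)$ steps. The resulting error in $e_i$ is
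\[
\Op\bigl(\omega^{0.36}\sqrt{\delta/\omega}+\delta\bigr)=\Op(\omega^{0.36}d^{-1/2}).
\]
The radial martingale carries a factor $|e_i|\le\omega^{0.36}$ and obeys the same bound. Rescaling proves (b).

(c) A unit interval contains $m\asymp1/(\omega\delta)\ge d$ steps. Divide them into blocks of length $b=\lceil d^{0.1}\rceil$, and reset the memory of $\hat D$ at the start of each block. The changes in the block sums are centered, of size $\Op(1)$, and one-dependent after truncation. So the partial sums change by $\Op(\sqrt{m/b})$.

The new block sums are i.i.d.\ in time and bounded by $Cb$, with second moment $b\cD(R_*)+O(1)$. Given all their absolute values, their signs are independent and uniform over both blocks and coordinates. We may therefore realize them as successive exits of independent Brownian motions from symmetric intervals. The exit times are sub-exponential on the scale $b^2$. By Bernstein's inequality, the clock after $j\le m$ steps is $j\cD(R_*)+\Op(m/b+b^2\sqrt{m/b})$. The Brownian modulus of continuity now gives an error $\Op(d^{-0.05}\sqrt m)$. Rescaling gives the claim. The construction on each unit interval uses only the triples in that interval.
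\end{proof}

\subsection{Step 3: Counting the large coordinates}

By passing to subsequences we may assume that $\kappa$ converges. In variational expressions, $\kappa$ and $\lambda$ denote their limits. We call the system \emph{cold} if $\lambda>\kappa/4$ and \emph{hot} otherwise. These correspond to $\lim\delta/\delta_c<1$ and $\lim\delta/\delta_c\ge1$.

Consider the controlled equation
\begin{equation}\label{eq:control}
\dot\phi=\phi^3-\kappa\phi+\dot W.
\end{equation}
Its \emph{cost} is $(4\kappa)^{-1}\int\dot W^2$, plus $\phi(0)^2/2$ if it starts at time zero. When $\kappa=0$, only $W=0$ has finite cost. Write $X_i(0)=S^{-1/2}G_i+o(1)$ with i.i.d.\ standard Gaussians $G_i$. Schilder's theorem \cite[Theorem~5.2.3]{DZ} says that the independent pairs $(S^{-1/2}G_i,W_i)$ satisfy, on bounded intervals, the large deviation principle with speed $S$ and this cost.

We transfer this to $X_i$ by two consequences of Lemma~\ref{lem:particles}. First, on a bounded interval before $\tau$, and as long as it stays bounded, $X_i$ is within $O(q_0)+o(1)$ of the solution of \eqref{eq:control} driven by $W_i$. This is Gr\"onwall's inequality. Since the cost has compact level sets, the resulting errors in large deviation exponents tend to zero with $q_0$. Second, if $|X_i|$ exceeds a large constant $K'$, and $W_i$ oscillates by at most one over the next unit of time, then $\tau$ occurs within time $C/K'^2$.

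\begin{lemma}\label{lem:count}
There is a constant $K$ such that the following hold with high probability for every sufficiently small $q_0$. Put $x_0=K$ in the cold case and $x_0=\sqrt\kappa/2$ in the hot case.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In every subinterval of $[0,\tau]$ of length at most $L$, at most $\omega^{-0.59}$ of the $|X_i|$ reach $x_0$, and at most $d^{0.01}$ reach $K$.
\item In the cold case, $\tau$ is bounded by a constant.
\item $q\le q_0/2$ on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\kappa>0$, let $U(x)=x^2/2-x^4/(4\kappa)$. Its maximum is $U(\sqrt\kappa)=\kappa/4$, and
\begin{equation}\label{eq:action}
\frac1{4\kappa}\int\dot W^2=\frac1{4\kappa}\int\bigl(\dot\phi-\kappa U'(\phi)\bigr)^2+U(\phi_{\rm end})-U(\phi_{\rm start}).
\end{equation}
By following the reversed flow, a path from zero can explode in finite time at a cost arbitrarily close to $\kappa/4$.

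\emph{The cold case.} Here $S\le(5+o(1))\log d$. Let $J(s)$ be the infimal cost of exploding by time $s$, and let $s_*=\inf\{s:J(s)<\lambda\}$. Then $0<s_*<\infty$. If $\kappa=0$, then $J(s)=1/(4s)$ and $s_*=1/4$. Put $s_1=s_*+K^{-2}/2$. Some path of cost less than $\lambda$ explodes before $s_1$. Since $d=e^{(\lambda+o(1))S}$, with high probability some coordinate follows it closely up to a large level $K'$. Hence $\tau\le s_1$.

Suppose next that a path $\phi$ of cost at most $\lambda$ reaches $\pm K$ by time $s_1$. Let $\mu=s_1/(s_1-2K^{-2})$. The path $\phi_\mu(s)=\sqrt\mu\,\phi(\mu s)$ solves \eqref{eq:control} with control $\mu^{3/2}\dot W(\mu s)-(\mu-1)\kappa\phi_\mu$. Up to its hitting time of $\pm K$, its cost exceeds that of $\phi$ by $O(1/K)$. With no further control it explodes within time $K^{-2}$, and hence by time $s_1-K^{-2}<s_*$. So $\phi$ has cost at least $\lambda-O(1/K)$. For large $K$ and small $q_0$, Markov's inequality gives (a).

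\emph{The hot case.} Here $\kappa\ge4/5$. Fix a small $\eta>0$ and choose $x_1>0$ with $x_1^2\le\eta$. We claim that, on an overwhelming event, every $X_i$ visits $[-x_1,x_1]$ in every subinterval of $[0,\tau]$ of length $H=L^2e^{\eta S}$.

To see this, start at an integer time and apply a small constant control for one unit of time, followed by none. Direct it towards zero if $|X_i|\le\sqrt\kappa$, and away from zero otherwise. By monotonicity in the starting point, the path enters $(-x_1,x_1)$ or explodes within a bounded time. If the control is small enough, $W_i$ follows it closely with conditional probability at least $e^{-\eta S}$. For small $q_0$, this forces a visit to $[-x_1,x_1]$ or the occurrence of $\tau$. There are $cH$ successive trials, which proves the claim.

Now fix $x\in(x_1,\sqrt\kappa)$. Suppose that $|X_i|$ reaches $x$ for the first time since its last visit to $[-x_1,x_1]$, or since time zero. Look back over a long fixed time. Either $|X_i|$ has risen from $x_1$, or the interval reaches time zero, or $|X_i|$ has stayed in $[x_1,x]$. By \eqref{eq:action} and $\phi(0)^2/2\ge U(\phi(0))$, the first two alternatives cost at least $U(x)-\eta$. So does the third if the interval is long enough, because $U'$ is bounded below on $[x_1,x]$. An initial value beyond $x$ also costs at least $U(x)$.

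A crossing in a given unit interval therefore implies an event of probability at most $e^{-(U(x)-3\eta)S}$. These events are independent in $i$ and finitely dependent in time. A coordinate at or above level $x$ has made such a crossing within the last $H$ units of time. By Chernoff's bound, the number of coordinates that reach $x$ in an interval of length $L$ is
\[
\Op\bigl(1+de^{-(U(x)-4\eta)S}\bigr)
\]
on an overwhelming event. Recall that $\kappa S/4\ge(1-o(1))\log d$. Taking $x$ close to $\sqrt\kappa$ gives the bound $d^{0.01}$, with $K=1$. Since $U(x_0)=\frac7{16}\cdot\frac\kappa4$, the count at level $x_0$, multiplied by $\omega$, is $\Op(\omega+Se^{-0.43\kappa S/4})\le\omega^{0.41}$. This proves (a).

\emph{The bound on $q$.} Let $x=\sqrt{q_0}/2$ and let $x'$ be a much smaller constant. In the cold case, $|X_i|\le x$ up to $\tau$ unless $|X_i(0)|$ or $\sup_{[0,s_1]}|W_i|$ exceeds $x'$. In the hot case the drift is contracting on $[-x_0,x_0]$. So $|X_i(s)|\le x$ unless, over a preceding interval of fixed length, $|X_i|$ reached $x_0$, or $W_i$ oscillated by $x'$, or the interval contains zero and $|X_i(0)|>x'$. In both cases, at most $\omega^{-0.59}+C(de^{-cS}+L)$ coordinates exceed $x$ at any time. Splitting the sum at the levels $x$ and $K$ gives
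\[
q\le x^2+CK^4\bigl(\omega^{0.41}+Se^{-cS}+\omega L\bigr)+Cd^{0.01}\omega^{0.44}=q_0/4+o(1).\qedhere
\]
\end{proof}

\subsection{Step 4: The alignment before nucleation}

\begin{lemma}\label{lem:cancel}
For small $q_0$, with high probability $|a|\le C\varepsilon$ on $[0,\tau]$.
\end{lemma}

\begin{proof}
It suffices to treat times $s$ that correspond to integer steps. Let $s_0=\max(0,s-L)$, and let $[x]$ denote $x$ clipped to $[-x_0,x_0]$. On $[s_0,s]$ define
\[
\dd\bar X_i=\bigl([\bar X_i]^3-\kappa\bar X_i-\bar q\bar X_i\bigr)\dd s+\dd N_i,\qquad\bar q=\min\Bigl(q_0,\frac\omega{c_*}\sum_i[\bar X_i]^4\Bigr).
\]
Start from $X(0)$ if $s_0=0$, and from zero otherwise. The field $\bar q$ does not see signs. By Lemma~\ref{lem:particles}(a), the signs of the $\bar X_i(s)$ are therefore independent and uniform given their absolute values. Also $\bar X_i\prec1$, because the drift is contracting in the hot case and the interval is bounded in the cold case.

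Call $i$ \emph{good} if $|X_i|<x_0$ on $[s_0,s]$. Set $\|v\|_G^2=(\omega/c_*)\sum_{i\text{ good}}v_i^2$ and $\Delta=X-\bar X$. Both $X$ and the constant vector $S^{-1/2}$ have norm at most one. By Lemma~\ref{lem:count}(a), the other coordinates contribute $O(\omega^{0.41})$ to $q$ and to $\bar q$. The map $v\mapsto\|[v]^2\|_G$ is $2x_0$-Lipschitz, and $q\le q_0$. Hence
\[
|q-\bar q|\le4x_0\sqrt{q_0}\,\|\Delta\|_G+C\omega^{0.41}.
\]
Subtract the two equations on the good coordinates, where $[X_i]=X_i$. The noise $N_i$ cancels. Let $\tilde\Delta$ be $\Delta$ with the last error term of Lemma~\ref{lem:particles}(b) removed, so that $\|\Delta-\tilde\Delta\|_G\le C\varepsilon$. Then
\[
\frac{\dd}{\dd s}\|\tilde\Delta\|_G\le\bigl(3x_0^2-\kappa+4x_0\sqrt{q_0}\bigr)\|\tilde\Delta\|_G+C\varepsilon.
\]
In the cold case, $\Delta(0)=0$ and the interval is bounded. In the hot case the coefficient is at most $-\kappa/8$, and either $\Delta(s_0)=0$ or the interval has length $L$. So $\|\Delta(s)\|_G\le C\varepsilon$ in both cases.

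Put $\bar e=\sqrt{\omega/c_*}\,\bar X(s)$. The bounds above give $\|\bar e\|\le2$. The coordinates that are not good contribute
\[
\Op\bigl(d^{-1/2}(\omega^{-0.59}\omega^{1/2}+d^{0.01}\omega^{0.36})\bigr)=\Op(\omega^{0.41})
\]
to each of $\ip{\theta_*}e$ and $\ip{\theta_*}{\bar e}$. Hence $a=\ip{\theta_*}{\bar e}+O(\varepsilon)$. Finally, Hoeffding's inequality for the signs gives $\ip{\theta_*}{\bar e}\prec\|\theta_*\|_\infty\|\bar e\|\prec d^{-1/2}$ on an overwhelming event.
\end{proof}

Since $\varepsilon=o(\omega^{0.35})$, with high probability $\tau$ is either the nucleation time or the horizon.

\subsection{Step 5: From nucleation to localization}

We return to the time $t$. The next lemma is deterministic on the event of Proposition~\ref{prop:avg}.

\begin{lemma}\label{lem:condense}
Suppose that at a time $t_1\in[\log^2d,\tau_0]$ we have $w_{\max}=\omega^{0.72}$ and $|a|\le\omega^{0.35}$, and that $w_i\prec\omega$ outside a set $\cC$ with $|\cC|\le d^{0.01}$. Then $|a|\le Cd^{-1/5}$ on $[t_1,T_d]$, and $\theta$ is localized on $\cC$ from time $t_1+C\omega^{-0.72}$ until $T_d$.
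\end{lemma}

\begin{proof}
\emph{Doubling.} Suppose that $w_{\max}=w\in[\omega^{0.72},d^{-0.02}]$ at some time. We claim that $w_{\max}$ reaches $2w$ within time $C/w$ without falling below $w/2$, provided that $\cE$ and the $w_i$ with $i\notin\cC$ stay below $d^{-0.1}w$.

Since $|\gamma(R,w_i)-\bar\gamma|\le Cw_{\max}$, equation \eqref{eq:ei} shows that $w_{\max}\le d^{-0.01}$ during the preceding $\log^2d$ units of time. By \eqref{eq:radial}, $R=R_*+o(1)$ until $w_{\max}=2w$. Until then we also have $Q\le d^{-0.1}w+4d^{0.01}w^2=o(w)$. So the coordinate that was largest has outward drift at least $cw^{3/2}$ while its square exceeds $w/2$. Its fluctuation over a time $C/w$ is $\Op(\sqrt{\delta/w})=o(\sqrt w)$. This proves the claim.

\emph{Growth.} Let $A=\min(\omega^{0.26},d^{-0.201})$. Run the process from $t_1$ until $w_{\max}=d^{-0.02}$, or $|a|=A$, or time $\omega^{-0.73}$ has passed. During this period $\cE\le C\omega^{1.04}$. The fluctuations are $\Op(\omega^{0.63})$, so \eqref{eq:etilde} keeps $w_i\prec\omega$ for $i\notin\cC$. The doubling claim applies, and shows that the period lasts at most $C\omega^{-0.72}$.

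We have $Q\prec\omega+d^{0.01}w_{\max}^2$. Summing over the doublings gives $\int Q^{1/2}\prec\omega^{-0.22}$. By \eqref{eq:atilde},
\[
|a|\prec\omega^{0.35}+d^{-1/2}\omega^{-0.22}+A^4\omega^{-0.72}.
\]
Each term is smaller than $A$ by a power of $d$. Thus, unless the horizon comes first, the period ends with $w_{\max}=d^{-0.02}$ and $|\tilde a|\le d^{-1/5}$.

\emph{Trapping.} From then on we claim that
\[
w_{\max}\ge d^{-0.02}/4,\qquad|\tilde a|\le2d^{-1/5},\qquad|\tilde e_i|\le2d^{-1/4}\quad(i\notin\cC).
\]
While these hold, $Q\ge d^{-0.04}/16$ and $\cE\le Cd^{-0.8}$. None of them can be the first to fail. The first is protected by the doubling claim with $w=d^{-0.02}/2$, and the second by Lemma~\ref{lem:trap}. For the third, apply Lemma~\ref{lem:barrier} to \eqref{eq:etilde} with $\mu=cd^{-0.04}$, $y_+=d^{-1/4}$ and $y_-=d^{-3/4}$. That lemma also gives $\sum_{i\notin\cC}w_i\le Cd^{-1/2}$ after a further time $d^{0.05}$.
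\end{proof}

\subsection{Step 6: Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Step 1 covers $\nu\ge d^{-0.58}$. Otherwise, Lemma~\ref{lem:cancel} bounds the alignment up to nucleation or the horizon. With high probability the $X_i(0)$ are uniformly bounded, and so are the $W_i$ on $[0,1]$. Hence $\tau\ge c$. If nucleation occurs, Lemma~\ref{lem:count}(a) lets us apply Lemma~\ref{lem:condense} with $t_1=\tau/\omega$ and $\cC=\{i:|X_i(\tau)|\ge K\}$. The time interval $[0,T_d]$ contains the first $T_d$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Here $\omega=d^{-1+o(1)}$ and $\kappa S/4=(\varrho+o(1))\log d$. The iterate is not localized before nucleation. If nucleation occurs in polynomial time, Lemma~\ref{lem:condense} gives $t_{\rm loc}=(1+o(1))\tau/\omega$, together with the persistence of localization.

(i) If $\varrho<1$, then $c\le\tau\le s_1$. Let $\varrho\ge1$ and fix $\eta>0$. Nucleation requires a crossing of every level $x<\sqrt\kappa$. The crossing estimate in Lemma~\ref{lem:count} and a union bound give $\tau\ge d^{\varrho-1-\eta}$ with high probability, for small $q_0$. Conversely, by \eqref{eq:action}, some control of cost at most $\kappa/4+\eta$ makes the path from zero explode in bounded time. By monotonicity the same control, with the appropriate sign, works from every starting point. Each coordinate thus has a conditional chance $d^{-\varrho-O(\eta)}$ of forcing $\tau$ in each interval of that length, independently of the others. Hence $\tau\le d^{\varrho-1+O(\eta)}$ with high probability.

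(ii) Here $\kappa\to0$ and $\omega\sim c_*\log d/d$. We have $\max_i|X_i(0)|\to\sqrt2$, and the $W_i$ tend to zero uniformly on $[0,1]$. The solution of $\dot\phi=\phi^3$ from $\sqrt2$ explodes at time $1/4$. Since $q_0$ is arbitrarily small, $\tau\to1/4$.

(iii) Relabel so that coordinate $1$ is initially the largest. The gap between the two largest $G_i^2$ converges in law to a positive random variable. So with high probability $X_j(0)^{-2}-X_1(0)^{-2}\ge\log^{-2}d$ for all $j\ne1$.

For $\delta\le d^{-3}$ we have $\kappa\le C/d$ and $N_i\prec d^{-1/2}$ on $[0,1]$. After changing $X_i$ by $O(\varepsilon)$, Lemma~\ref{lem:particles}(b) reads $\dot X_i=X_i^3-qX_i+O(\varepsilon(1+X_i^2))$. Coordinates with $|X_i(0)|\le1$ stay bounded until $\tau$. The others stay away from zero and satisfy
\[
(X_i^{-2})'=-2+2qX_i^{-2}+O(\varepsilon).
\]
Their gaps $X_j^{-2}-X_1^{-2}$ therefore decrease by at most $O(\varepsilon)$. Hence $|X_j(\tau)|\le2\log d$ for $j\ne1$, and Lemma~\ref{lem:condense} applies with $\cC=\{1\}$.
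\end{proof}

\section{Proof of Freezing}\label{sec:flat}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Put $Y_i=\sqrt d\,e_i$, $s=|c_*|t/d$ and $M=dQ$, so that $1\le M\le\max_iY_i^2$. Stop when $|a|=d^{-0.35}$ or $\max_i|Y_i|=\log d$. Until then $R$ stays in $I$. By \eqref{eq:radial}, $|R-R_*|\prec1/d$ after $t=\log^2d$, and the initial period is negligible as before.

By \eqref{eq:ei}, on each unit interval $Y_i$ solves $\dot Y=Y(M-Y^2)$ in integrated form, up to $\Op(d^{-0.4})$. Interpolate the accumulated error linearly between integer times. This changes $Y_i$ by $\Op(d^{-0.4})$, which does not affect the bounds below, and gives
\[
\dot Y_i=Y_i(M-Y_i^2)+r_i,\qquad|r_i|\le d^{-0.39}.
\]
Let $\phi_s$ be the flow of this equation with the same $M$ and with $r=0$. It is random, but it is odd and increasing, and it preserves $[-\log d,\log d]$.

Call $i$ \emph{regular} if $m_i=\min(|Y_i(0)|,1/2)$ is at least $d^{-0.36}$. With high probability there are $\Op(d^{0.64})$ irregular indices, and $\sum_{\rm regular}1/m_i\prec d$. Let $i$ be regular and write $\phi_i=\phi_s(Y_i(0))$. Since $M\ge1$, both $Y_i$ and $\phi_i$ keep their sign and have modulus at least $m_i$. Both have modulus at least $1/2$ after time $C\log d$. Moreover,
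\[
\frac{\dd}{\dd s}\log\frac{Y_i}{\phi_i}=-(Y_i^2-\phi_i^2)+\frac{r_i}{Y_i}.
\]
The first term is always restoring, and it restores at a rate of order one after time $C\log d$. So $\log(Y_i/\phi_i)\prec d^{-0.39}/m_i$ uniformly in time. Summing over $i$ gives
\[
a=d^{-1/2}\sum\nolimits_i\theta_{*,i}\,\phi_s(Y_i(0))+\Op(d^{-0.36}).
\]

Order the coordinates by $|Y_i(0)|$. By Hoeffding's inequality, all partial sums of $\theta_{*,i}\sgn Y_i(0)$ are $\Op(1)$. Summation by parts bounds the first term above by $\Op(d^{-1/2})$, simultaneously for all odd increasing functions bounded by $\log d$. Hence $a\prec d^{-0.36}$, and the first stopping rule is never triggered.

Initially $\max_i|Y_i|\le2\sqrt{\log d}$. This maximum grows at rate $\Op(d^{-0.39})$, so the second rule is not triggered before $s=\log^2d$. The flow satisfies $(\phi^{-2})'=2-2M\phi^{-2}$. From time $\log^2d$ on, all regular $|\phi_i|$, and hence all regular $|Y_i|$, therefore agree up to a factor $1+o(1)$. Since $\sum_iY_i^2=d$, their common value is $1+o(1)$. Thus $M=1+o(1)$, the second rule is never triggered, and $\|e-d^{-1/2}\sgn(\theta_0)\|=o(1)$.
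\end{proof}

\section{Proofs for the Examples}\label{sec:ex}

\subsection{The absolute loss}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
Here $\alpha(u,y)=\sgn(u)\sgn(|u|-y)$. The function $A(u)=\EE\alpha(u,y)$ is odd, and on $(0,\infty)$ it increases from a negative value to $1$. Since $\alpha^2=1$ almost surely, the denominator of $\Phi$ involves only squares of independent standard Gaussians $\xi_l$. Consequently
\[
-R\rho\,\gamma(R,\rho^2)=\EE[A(Rz)\psi_\rho(z)],\qquad\psi_\rho(z)=\EE_\xi\,\psi\bigl(\rho z+\sqrt{1-\rho^2}\,\xi\bigr),
\]
where
\[
\psi(x)=(1-\beta_1)\sum_j\beta_1^j\,\EE\,\frac x{\sqrt{(1-\beta_2)(\beta_2^jx^2+\sum_{l\ne j}\beta_2^l\xi_l^2)+\epsilon_A}}.
\]
The function $\psi$ is odd, and it is increasing and strictly concave on $(0,\infty)$. Gaussian smoothing preserves the class of odd functions that are positive on $(0,\infty)$. Applying this to $\psi$ and $-\psi''$ shows that $\psi_\rho(z)/z$ is positive and strictly decreasing in $|z|$, for $0<\rho\le1$.

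Letting $\rho\to0$ gives
\[
-R\gamma(R,0)=\EE[\psi'(z)]\,\EE[A(Rz)z],\qquad\EE[A(Rz)z]=\sqrt{2/\pi}\,\bigl(2\EE e^{-y^2/(2R^2)}-1\bigr).
\]
The last expression has a positive derivative and changes sign, at a point $R_*$. This gives Assumption~\ref{as:radius} on any compact interval with $R_0$ and $R_*$ in its interior.

Let $z_0>0$ be a point at which $A(R_*z)$ changes sign. Since $\EE[A(R_*z)z]=0$,
\[
\EE[A(R_*z)\psi_\rho(z)]=\EE\Bigl[A(R_*z)z\Bigl(\frac{\psi_\rho(z)}z-\frac{\psi_\rho(z_0)}{z_0}\Bigr)\Bigr]<0.
\]
As $-R\gamma(R,w)$ is nondecreasing in $R$, we get $\gamma>0$ on $(0,R_*]\times(0,1]$. The Hermite expansion in $\rho$ gives
\[
c_*=-\frac{\EE[A(R_*z)\He_3(z)]\,\EE[\psi(z)\He_3(z)]}{6R_*}=-\frac{\EE[A(R_*z)z(z^2-z_0^2)]\,\EE[z\psi''(z)]}{6R_*}>0.
\]
Finally, $-R\gamma(R,w)$ increases to a positive limit for each $w\in[0,1]$. By compactness, $\max_w\gamma(R,w)\le-c/R$ for large $R$. Since $\cD$ does not depend on $R$, we have $\sigma^2(R)=O(R^{-2})$, and any large $R_+$ works.
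\end{proof}

\subsection{Online SGD}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Let $f$ be bounded, orthogonal to $\He_0,\ldots,\He_5$, and close to $\He_6$ in Gaussian $L^2$. Let $\PP(y=1\mid z_*)=3/4+bf(z_*)$, with $b>0$ small. Then Assumption~\ref{as:model} holds, and part (ii) follows from Theorem~\ref{thm:fail} and Proposition~\ref{prop:abs}.

For part (i) we adapt the argument of \cite{BGJ21} to unconstrained SGD. Fix a compact interval $I'$ with $R_0$ and $R_*$ in its interior. With $\Delta_R(z)=\bigl||Rz|-1\bigr|-|Rz|$, the population risk is
\[
\cR(R,a)=\cR(R,0)+b\sum_{j\ge6}\frac{a^j}{j!}\,\EE[f\He_j]\,\EE[\Delta_R\He_j].
\]
Let $\varphi$ be the standard Gaussian density. Two integrations by parts give
\[
\EE[\Delta_R\He_6]=4R\bigl(\varphi^{(4)}(1/R)-\varphi^{(4)}(0)\bigr).
\]
This is negative, because the Fourier transform of $\varphi^{(4)}$ is positive away from the origin. If $f$ is close enough to $\He_6$, it follows that $-\sgn(a)\partial_a\cR\ge c|a|^5$ for $|a|\le0.99$ and $R\in I'$. If $b$ is small enough, $-\partial_R\cR$ points strictly inward near the ends of $I'$ for these $a$.

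Stop SGD when $|a|\ge0.99$ or $R\notin I'$. By Taylor expansion, the increments of $a$ and $R^2$ have conditional variance $O(\delta^2)$, and their conditional means are
\[
-\delta\frac{1-a^2}{R^2}\partial_a\cR+O\bigl(\delta^2(d|a|+1)\bigr)\qquad\text{and}\qquad-2\delta R\,\partial_R\cR+O(\delta^2d).
\]
Let $a_0=d^{-1/2}/\log\log d$ and $m=C'a_0^{-4}/\delta$, so that $m\le d^5\log^3d$. With high probability $|a|\ge a_0$ initially, and we may suppose that $a$ is positive. Since $m\delta^2=o(a_0^2)$, Doob's inequality shows that both martingale parts are $o(a_0)$ for $m$ steps. Hence $R$ stays in $I'$. Since $\delta d=o(a_0^4)$, we also have
\[
a(\theta_\ell)\ge a_0/2+c\delta\sum\nolimits_{j<\ell}a(\theta_j)^5
\]
until stopping. This lower bound doubles from a value $x$ within $Cx^{-4}/\delta$ steps. For large $C'$, the process therefore stops within $m$ steps, with $a\ge0.99$.
\end{proof}

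\subsection{Long second-moment memory}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $A_j=\EE[\alpha^2\He_j(z)]$ and $B_j=\EE[\alpha^3\He_j(z)]$, with $\alpha=\alpha(Rz,y)$. For $g$ as in \eqref{eq:null} and $w=\rho^2$,
\[
\EE g=\rho\,\cR_0'(R),\qquad\EE g^2=A_0+A_2w,\qquad\EE g^3=\rho\,(3B_1+B_3w).
\]
Put $\eta=1-\beta_2$. The identity $V^{-1/2}=\int_0^\infty(\pi t)^{-1/2}e^{-tV}\dd t$ gives $\EE\Phi=P_1\EE g-\eta P_2$, where
\begin{gather*}
P_1=\sum_j\int_0^\infty\pi_j(t)\,\dd t,\qquad P_2=\sum_j\int_0^\infty\pi_j(t)\,\EE\Bigl[g\,\frac{1-e^{-t\eta\beta_2^jg^2}}\eta\Bigr]\dd t,\\
\pi_j(t)=(1-\beta_1)\beta_1^j\,(\pi t)^{-1/2}e^{-t\epsilon_A}\prod_{l\ne j}\EE e^{-t\eta\beta_2^lg^2}.
\end{gather*}
Each derivative in $(R,\rho)$ of the $l$-th factor is at most $\eta\beta_2^l$ times a polynomial in $t$. So all derivatives of $P_1$ and $P_2$ are bounded uniformly in $\eta$. As $\eta\to0$, with all derivatives,
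\[
P_1\to(\EE g^2+\epsilon_A)^{-1/2},\qquad P_2\to\tfrac12\EE g^3\,(\EE g^2+\epsilon_A)^{-3/2}.
\]
Therefore $R\gamma(R,w)=P_1\bigl(\eta\,\Gamma_\eta(R,w)-\cR_0'(R)\bigr)$, where
\[
\Gamma_\eta\longrightarrow\frac{3B_1+B_3w}{2(A_0+\epsilon_A+A_2w)}\qquad\text{in }C^1(I\times[0,1]).
\]
At $\bar R$, the $w$-derivative of this limit has the sign of $\cK$ on all of $[0,1]$. For small $\eta$, the function $\gamma(\cdot,w)$ thus has a unique zero in $I$. The zero is simple and lies within $O(\eta)$ of $\bar R$, and $\gamma$ is positive to its left. Its derivative in $w$ has the sign of $\cK$. These facts give Assumption~\ref{as:radius} and the conditions of Definition~\ref{def:loc}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} D.~Barzilai and O.~Shamir, \emph{Limitations of SGD for multi-index models beyond statistical queries}, arXiv:2602.05704, 2026.

\bibitem{BGP} G.~Ben Arous, C.~Gerbelot, and V.~Piccolo, \emph{Stochastic gradient descent in high dimensions for multi-spiked tensor PCA}, arXiv:2410.18162, 2024.

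\bibitem{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res. \textbf{22} (2021), no.~106, 1--51.

\bibitem{BGJ24} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{High-dimensional limit theorems for SGD: Effective dynamics and critical scaling}, Comm. Pure Appl. Math. \textbf{77} (2024), 2030--2080.

\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, \emph{Computational-statistical gaps in Gaussian single-index models}, Conference on Learning Theory, 2024.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{DJ} S.~Dereich and A.~Jentzen, \emph{Convergence rates for the Adam optimizer}, arXiv:2407.21078, 2024.

\bibitem{ELO} N.~Elhage, R.~Lasenby, and C.~Olah, \emph{Privileged bases in the transformer residual stream}, Transformer Circuits Thread, 2023.

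\bibitem{Fr} D.~A. Freedman, \emph{On tail probabilities for martingales}, Ann. Probab. \textbf{3} (1975), 100--118.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random perturbations of dynamical systems}, 3rd ed., Springer, 2012.

\bibitem{GJ} R.~Gheissari and A.~Jagannath, \emph{Universality of high-dimensional scaling limits of stochastic gradient descent}, arXiv:2512.13634, 2025.

\bibitem{HNPSH} B.~He, L.~Noci, D.~Paliotta, I.~Schlag, and T.~Hofmann, \emph{Understanding and minimising outlier features in transformer training}, Advances in Neural Information Processing Systems, 2024.

\bibitem{IG} A.~Ingrosso and S.~Goldt, \emph{Data-driven emergence of convolutional structure in neural networks}, Proc. Natl. Acad. Sci. USA \textbf{119} (2022).

\bibitem{JS} A.~Jagannath and V.~Sarangian, \emph{High-dimensional limit theorems for adaptive variants of SGD I: Ballistic limits}, arXiv preprint, November 2026.

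\bibitem{KB} D.~P. Kingma and J.~Ba, \emph{Adam: A method for stochastic optimization}, International Conference on Learning Representations, 2015.

\bibitem{LWL} X.~Li, H.~Wen, and K.~Lyu, \emph{Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold}, Advances in Neural Information Processing Systems, 2025.

\bibitem{RKK} S.~J. Reddi, S.~Kale, and S.~Kumar, \emph{On the convergence of Adam and beyond}, International Conference on Learning Representations, 2018.

\bibitem{SS} D.~Saad and S.~A. Solla, \emph{Exact solution for on-line learning in multilayer neural networks}, Phys. Rev. Lett. \textbf{74} (1995), 4337--4340.

\bibitem{Sz} A.-S. Sznitman, \emph{Topics in propagation of chaos}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math., vol.~1464, Springer, 1991, 165--251.

\bibitem{WRSSR} A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht, \emph{The marginal value of adaptive gradient methods in machine learning}, Advances in Neural Information Processing Systems, 2017.

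\bibitem{XMAP} K.~L. Xiao, N.~Marshall, A.~Agarwala, and E.~Paquette, \emph{Exact risk curves of signSGD in high dimensions: Quantifying preconditioning and noise-compression effects}, International Conference on Machine Learning, 2025.

\bibitem{ZCLG} D.~Zou, Y.~Cao, Y.~Li, and Q.~Gu, \emph{Understanding the generalization of Adam in learning neural networks with proper regularization}, International Conference on Learning Representations, 2023.

\end{thebibliography}
\end{document}
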